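# A square-root law for bidirectional smoothers built on a frozen recurrent filter

Claude

*Autonomous unpublished manuscript*

**Keywords:** State-space model; Bidirectional recurrent neural networks; Nonlinear smoothing; Lower bound; Relative Fisher information

**Abstract.** A bidirectional recurrent smoother can be trained in two stages: a recurrent filter is fitted and frozen, and a backward pass is then added. We determine how accurate the first stage must be. We consider state-space models with Gaussian observation noise and a bounded sensor, and estimate the noiseless sensor output in mean square over $T$ steps. The backward network may have any size, and the decoder also reads the previous forward state and the current observation. For $\delta\ge1/T$, every filter with excess error at most $\delta$ then extends to a smoother with excess error
$$O\Big(\min\Big\{1,\ \delta\sqrt{T\log\big(e+1/(\delta\sqrt T)\big)}\Big\}\Big),$$
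with a constant independent of the dynamics. Scalar examples match this bound for all large $T$. In this setting, accurate filtering therefore guarantees accurate smoothing exactly when $\delta=o(T^{-1/2})$. The main tool is an inequality for signals in $D$-dimensional white Gaussian noise: side information reduces the mean-square error by at most $\sqrt D$ times its mutual information with the observation, up to constants and logarithms.

## 1. Introduction

Recurrent neural networks (RNNs) can approximate optimal filters (Lo, 1994; Chen et al., 2023), in some cases uniformly in time (Bishop & Bonilla, 2023). Tao et al. (2026) extended this theory to smoothing with bidirectional RNNs (BRNNs) (Schuster & Paliwal, 1997). For bounded observations and normalizing constants bounded below, they showed that some BRNN approximates the optimal smoother. Their error constants grow exponentially with the horizon.

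Their training method asks for more than their theorem provides. It minimizes the filtering error, freezes the forward network, and only then trains the backward network. The theorem concerns one specially constructed forward recursion, whereas training may return any recursion that filters well. Whatever that recursion forgets about the past is lost to the smoother.

In this work, we ask how far "some filter" can be improved to "every accurate filter". The state-space model (SSM) is
$$x_t=f(x_{t-1})+w_t,\qquad y_t=h(x_t)+v_t,\qquad t=1,\dots,T. \tag{1}$$
Here $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$. The initial state and the noises $w_t\sim\mathcal N(0,Q)$ and $v_t\sim\mathcal N(0,I_m)$ are independent. Any nonsingular observation covariance can be reduced to $I_m$ by whitening. The target is the sensor output $z_t=h(x_t)$.

Known relations between filtering and smoothing do not answer the question. In continuous time, the filtering error is an average of smoothing errors over lower signal-to-noise ratios (Guo et al., 2005), also under a mismatched prior (Weissman, 2010). This average does not by itself control the excess error at the given noise level. For discrete alphabets, Yan et al. (2025) bound the excess loss of estimators derived from a sequential predictor, with bounds that grow with the lookahead. Feng and Meng (2026) study the recursive memory needed for prediction and generation.

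The closest analytic results bound the excess error of a Gaussian denoiser by a Hellinger distance (Jiang & Zhang, 2009; Saha & Guntuboyina, 2020). Chen and Wu (2026) found the sharp scalar bound for compactly supported priors. In dimension $D$, such bounds must carry a factor of order $D$ (Remark 4.1), which would lead to $T\delta$ in our problem. We obtain $\sqrt D$ by working with relative entropy.

Our contributions are the following.

- For $|h|\le B$ and $\delta\ge1/T$, every recurrent filter with excess error at most $\delta$ extends to a smoother satisfying the bound in the abstract. The constant depends only on $m$ and $B$. Neither bounded observations nor filter stability is assumed. The extension uses a backward network of unrestricted size and a one-step delayed copy of the forward state.
- For large $T$ and $\delta\ge1/T$, the bound is optimal up to a constant, including its logarithm. The examples, which depend on $T$ and $\delta$, are scalar random walks with drift and a smooth bounded sensor.
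- We bound the reduction in mean-square error due to side information by mutual information, for arbitrary square-integrable signals in white Gaussian noise. The dimension factor $\sqrt D$ in this bound is optimal.

Section 2 collects standard tools, and Section 3 describes the architecture. Section 4 gives the upper bounds and Section 5 the matching example. Section 6 concludes. All proofs are in the Appendix.

**Notations:** We write $y_{a:b}=(y_a,\dots,y_b)$ and $y_S=(y_t)_{t\in S}$. The Euclidean norm is $|\cdot|$. The symbols $H$, $I(\cdot\,;\cdot)$ and $\mathrm{KL}$ denote differential entropy, mutual information and relative entropy, in nats. The density of $\mathcal N(0,sI)$ is $g_s$, and $\bar\Phi$ is the standard normal tail. We put
$$\Lambda(u)=\log(e+u).$$
The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 2. Preliminaries

This section fixes the error criterion and states the known results that we use.

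### 2.1. Filtering and smoothing

Assume throughout that $\mathbb E|z_t|^2<\infty$. The optimal filter and smoother are
$$\hat z_{t|t}=\mathbb E[z_t\mid y_{1:t}],\qquad \hat z_t=\mathbb E[z_t\mid y_{1:T}].$$
The *regret* of a filter or smoother is its time-averaged mean-square error minus that of the optimal one. By orthogonality, it equals the time-averaged mean-square distance to the optimal one.

If $Y=Z+V$ has density $p$, where $V$ is standard Gaussian and independent of $Z$, Tweedie's formula states that
$$\mathbb E[Z\mid Y]=Y+\nabla\log p(Y). \tag{2}$$

### 2.2. Auxiliary results

**(F1)** If $q$ is the convolution of $g_1$ with a probability measure on a ball of radius $B$, then every smooth positive density $p$ satisfies
$$\mathrm{KL}(p\|q)\le C_B\int p\,|\nabla\log(p/q)|^2,\qquad C_B=3(4B^2+1)e^{4B^2}$$
(Chen et al., 2021, Corollary 1).

**(F2)** Networks with one hidden layer and a bounded nonconstant activation are dense in $L^2(\mu)$ for every finite measure $\mu$ on a Euclidean space (Hornik, 1991).

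**(F3)** A real polynomial $P$ of degree at most $n$ satisfies $|P'(0)|\le(2n^2/a)\max_{[0,a]}|P|$. This is A. A. Markov's inequality.

**(F4)** Let $\Xi$ be a sum of $T$ i.i.d. variables with mean $\mu$, variance $\nu^2>0$ and a moment generating function that is finite near zero. As $T\to\infty$,
$$\mathbb P(\Xi>T\mu+x\nu\sqrt T)/\bar\Phi(x)\to1$$
uniformly on $0\le x\le T^{1/7}$. This is Cramér's theorem (Petrov, 1975, Chapter VIII).

## 3. Recurrent filter and its bidirectional completion

In this section, we describe the two training stages and identify the best error available to the second.

### 3.1. Recurrent filter

A recurrent filter consists of Borel maps $\mathbf{FE}$ and $\mathbf{FD}$, the encoder and the decoder. Its state, which may have any finite dimension, evolves by
$$s_t=\mathbf{FE}(s_{t-1},y_t)$$
from a deterministic $s_0$. Its regret is
$$\frac1T\sum_{t=1}^T\mathbb E|\hat z_{t|t}-\mathbf{FD}(s_t)|^2 .$$
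We also use the *prediction regret*
$$\kappa=\frac1T\sum_{t=1}^T I(y_{1:t-1};y_t\mid s_{t-1}),$$
which is the excess logarithmic loss of the best prediction of $y_t$ from $s_{t-1}$.

### 3.2. Bidirectional completion

A *completion* keeps $\mathbf{FE}$ fixed and adds a backward encoder and a smoothing decoder:
$$\overleftarrow s_t=\mathbf{BE}(\overleftarrow s_{t+1},y_{t+1}),\qquad \tilde z_t=\mathbf{SD}(s_{t-1},y_t,\overleftarrow s_t), \tag{3}$$
with $\overleftarrow s_T$ deterministic. This is a BRNN whose forward state carries copies of $s_{t-1}$ and $y_t$. Define
$$\mathcal E=\frac1T\sum_{t=1}^T\mathbb E\big|\hat z_t-\mathbb E[z_t\mid s_{t-1},y_{t:T}]\big|^2 .$$

**Proposition 3.1 (Best Completion).** *Every completion has regret at least $\mathcal E$. For each $\eta>0$, some completion in which $\mathbf{BE}$ and $\mathbf{SD}$ are ReLU networks has regret at most $\mathcal E+\eta$.*

See Appendix A.1 for the proof.

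**Remark 3.1.** Since $s_t$ is a function of $(s_{t-1},y_t)$, the form (3) includes architectures (6) and (25) of Tao et al. (2026). Lower bounds on $\mathcal E$ apply to both. The upper bounds need the delayed state, as Proposition 5.1 shows.

## 4. Error analysis for the completed smoother

We first express $\kappa$ and $\mathcal E$ as sums over the steps at which the encoder forgets. We then compare the two sums block by block.

### 4.1. Decomposition of the regrets

The $\sigma$-fields $\mathcal G_j=\sigma(s_j,y_{j+1:T})$ decrease in $j$, because the state is recursive. For $1\le j<t\le T$, put
$$\iota_j=I(s_{j-1},y_j\,;\,y_{j+1:T}\mid s_j),\qquad e_{j,t}=\mathbb E\big|\mathbb E[z_t\mid\mathcal G_{j-1}]-\mathbb E[z_t\mid\mathcal G_j]\big|^2 .$$
Thus $\iota_j$ is the information about the future that is discarded at step $j$, and $e_{j,t}$ is the resulting loss at time $t$.

**Lemma 4.1 (Decomposition).** *For every encoder,*
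$$T\kappa=\sum_{j<T}\iota_j,\qquad T\mathcal E=\sum_{j<t}e_{j,t}.$$
*Moreover, for $0\le a<b<T$,*
$$I(s_a,y_{a+1:b}\,;\,y_{b+1:T}\mid s_b)\le\sum_{a<j\le b}\iota_j. \tag{4}$$

The proof is in Appendix A.2.

### 4.2. An inequality with dimension factor $\sqrt D$

Define $\Psi_D(0)=0$ and
$$\Psi_D(I)=I\Big\{\sqrt D\,\big[\Lambda(1/I)^{3/2}+\Lambda(\sqrt D/I)^{1/2}\big]+\Lambda(1/I)^2\Big\}.$$

**Theorem 4.1 (Estimation Gain and Information).** *There is an absolute constant $C$ with the following properties.*

*(a) Let $Z,U,W$ be random vectors, with $Z\in\mathbb R^D$ square integrable. Let $Y=Z+V$, where $V\sim\mathcal N(0,I_D)$ is independent of $(Z,U,W)$. Then*
$$\mathbb E\big|\mathbb E[Z\mid Y,U,W]-\mathbb E[Z\mid Y,U]\big|^2\le C\,\Psi_D\big(I(W;Y\mid U)\big).$$

*(b) If $p$ and $q$ are convolutions of $g_1$ with probability measures on $[-B,B]^D$, then*
$$\int p\,|\nabla\log(p/q)|^2\le C(1+B^2)\,\Psi_D\big(\mathrm{KL}(p\|q)\big).$$

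The proof, in Appendix A.3, starts from the integration by parts behind de Bruijn's identity. Like Chen and Wu (2026), we control a derivative by polynomial approximation. Our polynomials are functions of the noise variance, which is a single variable in every dimension.

**Remark 4.1.** For point masses at $0$ and $(1,\dots,1)$, the left side of (b) equals $D$, while the squared Hellinger distance is at most $2$. Hellinger bounds therefore cannot have the factor $\sqrt D$. That factor is optimal in Theorem 4.1: replacing $C$ by a quantity that tends to zero as $D\to\infty$ would contradict the construction in Appendix A.5. For $D=1$ and bounded priors, the bound of Chen and Wu has a smaller logarithmic factor than ours.

### 4.3. Smoothing error bounds

For an integer $L\ge1$, let
$$\rho_L=\frac1T\sum_{t=1}^T\mathbb E\big|\hat z_t-\mathbb E[z_t\mid y_{\max(1,t-L):T}]\big|^2 .$$
This quantity does not depend on the filter, and $\rho_T=0$. Define $\Omega_L(0)=0$ and
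$$\Omega_L(u)=u\Big\{\sqrt L\,\Big[\Lambda\big(\tfrac1{Lu}\big)^{3/2}+\Lambda\big(\tfrac1{\sqrt L\,u}\big)^{1/2}\Big]+\Lambda\big(\tfrac1{Lu}\big)^2\log(2L)\Big\}.$$

**Theorem 4.2 (From Filtering to Smoothing).** *For every model (1) with square-integrable $z_t$, every encoder and every $L\ge1$,*
$$\mathcal E\le C(m)\,\Omega_L(\kappa)+\rho_L .$$
*If also $|h|\le B$ and the filter has regret at most $\delta$, then*
$$\mathcal E\le C(m,B)\,\Omega_L(\delta)+\rho_L .$$

**Corollary 4.1.** *Suppose that $|h|\le B$ and that the filter has regret at most $\delta>0$.*

*(a) If $\delta\ge1/T$, then*
$$\mathcal E\le C(m,B)\min\Big\{1,\ \delta\sqrt{T\,\Lambda\big(1/(\delta\sqrt T)\big)}\Big\}.$$

*(b) If $\rho_L\le Ae^{-L/\tau}$ for all $L$, then, uniformly in $T$,*
$$\mathcal E\le C(m,B,A,\tau)\,\delta\,\Lambda(1/\delta)^2\log\big(2\Lambda(1/\delta)\big).$$

Both results are proved in Appendix A.4.

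## 5. Examples

In this section, we show that Corollary 4.1(a) cannot be improved. We then explain the restrictions on the decoder and the target.

### 5.1. A matching lower bound

The *window encoder* of length $d$ has state $s_t=(y_t,\dots,y_{t-d+1})$, padded with zeros. It is a linear RNN.

**Theorem 5.1 (Lower Bound).** *There are absolute constants $c>0$ and $T_0$ such that the following holds for $T\ge T_0$ and $\delta\ge\exp(-T^{1/4})$. There is a model (1) with $n=m=1$, $f(x)=x+1$, $Q>0$ and a smooth sensor $|h|\le1$, in which the filter $\tanh y_t$ has regret at most $\delta$, while every window encoder of length $1\le d\le T/4$ has*
$$\mathcal E\ge c\min\Big\{1,\ \delta\sqrt{T\,\Lambda\big(1/(\delta\sqrt T)\big)}\Big\}.$$

The proof is in Appendix A.5. The sensor traces a word from a random code whose rate is slightly above channel capacity. When the noise is favorable, the word can be decoded, but only near the end of the record. The filter gains from this during the last few steps, while the smoother gains at every step.

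The abrupt change of estimation error for good codes is known (Peleg et al., 2007). The construction uses the resolvability method of Han and Verdú (1993) and Hayashi (2006), on the $\sqrt T$ scale of channel dispersion (Polyanskiy et al., 2010).

Let $\mathcal E^*(T,\delta)$ be the supremum of $\mathcal E$ over all models (1) with $m=1$ and $|h|\le1$, and all recurrent filters with regret at most $\delta$. It is nondecreasing in $\delta$. Corollary 4.1(a) and Theorem 5.1 give the main result.

**Corollary 5.1 (Square-Root Law).** *For $T\ge T_0$ and $\delta\ge1/T$,*
$$\mathcal E^*(T,\delta)\asymp\min\Big\{1,\ \delta\sqrt{T\,\Lambda\big(1/(\delta\sqrt T)\big)}\Big\}.$$
*Consequently, $\mathcal E^*(T,\delta_T)\to0$ if and only if $\delta_T\sqrt T\to0$.*

### 5.2. Other decoders and other targets

If the delayed state is dropped, or the target is a general test function, no bound that vanishes with $\delta$ is possible.

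**Proposition 5.1.** *Let $T=4$. There is $c>0$ such that, for every $\delta>0$, each of the following occurs for some scalar model with $|h|\le1$ and some filter with regret at most $\delta$.*

*(a) Every smoother that estimates $z_t$ from $(s_t,y_{t:T})$ has regret at least $c$.*

*(b) For some test function $|\varphi|\le1$, the same encoder also gives a filter for $\varphi(x_t)$ with regret at most $\delta$, but every completion (3) has regret at least $c$ for $\varphi(x_t)$.*

Appendix A.6 gives the two examples.

## 6. Conclusion

For the output of a bounded sensor in Gaussian noise, and completions of the form (3), we have found the worst-case cost of freezing a recurrent filter. The answer is sharp up to constants for large $T$ and $\delta\ge1/T$. For $\exp(-T^{1/4})\le\delta<1/T$, our bounds differ by a factor $O(\Lambda(1/(T\delta)))$, and we have not closed this gap. The backward network in Proposition 3.1 stores all future observations. It remains open when a small backward network achieves the same accuracy.

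## Appendix. Proofs of main results

### A.1. Proof of Proposition 3.1

The output of (3) is a function of $(s_{t-1},y_{t:T})$, so the lower bound follows by orthogonal projection.

For the upper bound, take $\overleftarrow s_t=(T-t,y_{t+1},\dots,y_T,0,\dots,0)$. Its recursion is affine, and hence is a ReLU network. This state determines $t$, so a single Borel function of $(s_{t-1},y_t,\overleftarrow s_t)$ equals $\mathbb E[z_t\mid s_{t-1},y_{t:T}]$ for every $t$. It is square integrable under the time-averaged law of its argument. Apply (F2) with the activation $u_+-(u-1)_+$, which is a difference of two ReLUs. ∎

### A.2. Proof of Lemma 4.1

All entropies below are finite, by the second moment assumption and the independent Gaussian noise. Put $H_j=H(y_{j+1:T}\mid s_j)$ and $H_T=\iota_T=0$. Since $s_j$ is a function of $(s_{j-1},y_j)$,
$$\iota_j=H_j-H(y_{j+1:T}\mid s_{j-1},y_j)=H_j-H_{j-1}+H(y_j\mid s_{j-1}).$$
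Summing gives $\sum_j\iota_j=\sum_jH(y_j\mid s_{j-1})-H(y_{1:T})=T\kappa$.

For fixed $t$, the sequence $\mathbb E[z_t\mid\mathcal G_j]$, $0\le j\le t-1$, is a reverse martingale from $\hat z_t$ to $\mathbb E[z_t\mid s_{t-1},y_{t:T}]$. Its increments are orthogonal, which gives the second identity.

Finally, the left side of (4) telescopes into
$$\sum_{a<j\le b}I(s_{j-1},y_j\,;\,y_{b+1:T}\mid s_j,y_{j+1:b}).$$
By the chain rule, the $j$th term is at most $\iota_j$. ∎

### A.3. Proof of Theorem 4.1

In case (a), let $p$ be the conditional density of $Y$ given $(U,W)$, and $q$ its conditional density given $U$. Integrals are then taken over $y$ and over the law of $(U,W)$. In case (b), they are taken over $y$ alone.

In both cases $p$ and $q$ are Gaussian mixtures in $y$. Let $\mathbb E_p$ and $\mathbb E_q$ be expectations in the corresponding experiments $Y=Z+V$. With $r=p/q$, formula (2) shows that we must compare
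$$G=\int p\,|\nabla\log r|^2\qquad\text{and}\qquad I=\int q\,\Theta(r),\quad \Theta(r)=r\log r-r+1 .$$
We may assume $0<I<\infty$. Note that $\Theta(r)\gtrsim(r-1)^2$ on $[0,2]$ and $\Theta(r)\gtrsim r\log r$ on $[2,\infty)$.

Put
$$k=\Lambda(1/I),\qquad k'=\Lambda(\sqrt D/I),\qquad\lambda=\sqrt{k(D+k)},\qquad N=|V|^2-D .$$
Then $1\le k\le k'$ and $e^{-k}\le I$. Since $\Delta g_1(v)=(|v|^2-D)g_1(v)$, every bounded $\psi$ satisfies
$$\int\psi\,\Delta p=\mathbb E_p[\psi N],\qquad\int\psi\,\Delta q=\mathbb E_q[\psi N].$$
We also use the chi-square bound $\mathbb Ee^{uN}\le e^{2Du^2}$ for $|u|\le1/4$.

Let $\bar r$ be $r$ clipped to $[e^{-\sqrt D},e^{\sqrt D}]$, and let $\chi=\min(\bar r,2)-1$. Then $|\chi|\le\min(|r-1|,1)$, and the bounds on $\Theta$ give
$$\int\chi^2(p+q)\lesssim I,\qquad\int\frac{(p-q)^2}{p+q}\lesssim I. \tag{A.1}$$

**Step 1.** In either experiment, suppose that $\psi\ge0$ satisfies $\mathbb E\psi\lesssim I$ and $\mathbb E[\psi\log_+(\psi/I)]\lesssim IK$, where $K\ge1$. We claim that
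$$\mathbb E[\psi|N|]\lesssim I\sqrt{K(D+K)}. \tag{A.2}$$
Apply Young's inequality $\psi x\le\psi\log_+(\psi/I)+Ie^x$ with $x=u|N|-2Du^2$, where $0<u\le1/4$. Since $\mathbb Ee^x\le2$, we get
$$u\,\mathbb E[\psi|N|]\lesssim I(Du^2+K).$$
The choice $u=\frac14\sqrt{K/(D+K)}$ proves (A.2).

**Step 2.** We show that
$$\Big|\int\chi\,\Delta(p-q)\Big|\lesssim Ik\lambda. \tag{A.3}$$
Let $p_\sigma,q_\sigma$ be the same mixtures with $g_{1+\sigma}$ in place of $g_1$. Keeping $\chi$ fixed, set
$$F(\sigma)=\int\chi\,(p_\sigma-q_\sigma).$$
This function is holomorphic on $|\sigma|<1$. By the heat equation, $F'(0)=\frac12\int\chi\,\Delta(p-q)$. For $|\sigma|\le1/2$,
$$|F(\sigma)|\le2\|g_{1+\sigma}\|_1=2\Big(\frac{|1+\sigma|}{\operatorname{Re}(1+\sigma)}\Big)^{D/2}\le2(1-|\sigma|^2)^{-D/4}\le2e^{D|\sigma|^2/2}. \tag{A.4}$$

Put $\beta=k/\lambda\le1$, so that $D\beta\le\lambda$ and $D\beta^2\le k$. Take a real $\sigma\in(0,\beta/4]$, and let $a=\beta/(2\sigma)\ge2$. The ratio $\xi=g_{1+\sigma}(V)/g_1(V)$ satisfies
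$$\log\xi\le\sigma N/2+D\sigma^2/4.$$
The chi-square bound with $u=\beta/4$ therefore gives
$$\log\|\xi\|_{L^a}\le D\sigma^2/4+D\beta\sigma/4\le\lambda\sigma .$$
By Hölder's inequality, $|\chi|\le1$ and (A.1),
$$\int\chi^2p_\sigma=\mathbb E_p[\chi^2\xi]\le(\mathbb E_p\chi^2)^{1-1/a}e^{\lambda\sigma}\lesssim Ie^{k/a+\lambda\sigma}=Ie^{3\lambda\sigma}.$$
The same holds for $q_\sigma$.

The second quantity in (A.1) is an $f$-divergence, so it does not increase when independent noise is added. The Cauchy–Schwarz inequality now yields $|F(\sigma)|\lesssim Ie^{2\lambda\sigma}$.

Thus $\tilde F(\sigma)=e^{-2\lambda\sigma}F(\sigma)$ is $O(I)$ on $[0,\beta/4]$. By (A.4), it is bounded by $2e^{2k}$ on the disc $|\sigma|\le\beta/2$. Let $P$ be its Taylor polynomial at zero of degree $\lceil5k\rceil$. Cauchy's estimates give
$$|\tilde F-P|\le2e^{2k}2^{-5k}\le2e^{-k}\le2I\quad\text{on }[0,\beta/4].$$
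Hence $P=O(I)$ on this interval, and (F3) gives
$$|\tilde F'(0)|=|P'(0)|\lesssim Ik^2/\beta=Ik\lambda.$$
Since $F'(0)=\tilde F'(0)+2\lambda\tilde F(0)$, this proves (A.3).

**Step 3.** Let $A=\{|\log r|\ge\sqrt D\}$. The vector field $\log\bar r\,\nabla p+(1-\bar r)\nabla q$ is locally Lipschitz in $y$ and integrable. Almost everywhere, its divergence equals
$$\log\bar r\,\Delta p+(1-\bar r)\Delta q+\mathbf 1_{A^c}\,p\,|\nabla\log r|^2 .$$
Each term is integrable. For the last one, use $p\le e^{\sqrt D}q$ on $A^c$ and the fact that both mixtures have Fisher information at most $D$. The divergence therefore integrates to zero. Since $\bar r-1-\chi=(\bar r-2)_+$, we obtain
$$\int_{A^c}p\,|\nabla\log r|^2=-\int\chi\,\Delta(p-q)+\mathbb E_p[(\chi-\log\bar r)N]+\mathbb E_q[(\bar r-2)_+N]. \tag{A.5}$$

Let $\psi_1=|\chi-\log\bar r|$. Then $r\psi_1$ is $O(1)$ on $(0,1/2]$, $O((r-1)^2)$ on $[1/2,2]$, and $O(r\log r)$ on $[2,\infty)$. So $r\psi_1\lesssim\Theta(r)$ and $\mathbb E_p\psi_1\lesssim I$. Also $\psi_1\le2\sqrt D$. Hence (A.2) applies with $K=k'$.

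Let $\psi_2=(\bar r-2)_+\le r\mathbf 1_{\{r>2\}}$. Then $\mathbb E_q\psi_2\lesssim I$, and
$$\mathbb E_q[\psi_2\log_+(\psi_2/I)]\le\int_{r>2}p\,(\log r+k)\lesssim Ik .$$
Hence (A.2) applies with $K=k$.

Together with (A.3), these estimates bound (A.5) by a constant times
$$I\big(k\lambda+\sqrt{k'(D+k')}\big).$$
This is $O(\Psi_D(I))$, because $k\lambda\le\sqrt D\,k^{3/2}+k^2$ and $k'\le k+\frac12\log D$.

**Step 4.** On $A$ we have $r\lesssim\Theta(r)/\sqrt D$, so
$$\alpha:=\int_Ap\lesssim I/\sqrt D.$$
In case (b), formula (2) gives $|\nabla\log r|^2\le4B^2D$. The set $A$ then contributes $O(B^2\sqrt D\,I)$ to $G$.

In case (a), $\nabla\log r=\mathbb E[V\mid Y,U]-\mathbb E[V\mid Y,U,W]$, and $A$ is $(Y,U,W)$-measurable. By Jensen's inequality,
$$\int_Ap\,|\nabla\log r|^2\le2\,\mathbb E[\psi_3|V|^2],\qquad\psi_3=\mathbf 1_A+\mathbb P(A\mid Y,U).$$
Here $0\le\psi_3\le2$ and $\mathbb E\psi_3=2\alpha$. Using $|V|^2\le D+|N|$ and (A.2) with $K=k$, the right side is $O(\sqrt D\,I+I\lambda)=O(\Psi_D(I))$. ∎

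### A.4. Proofs of Theorem 4.2 and Corollary 4.1

For $0<a\le2$ and $c>0$, the function $u\mapsto\Lambda(cu)^a$ is concave. So is its perspective $u\mapsto u\Lambda(c/u)^a$. Thus $\Psi_D$ and $\Omega_L$ are concave and nonnegative on $[0,\infty)$, and hence nondecreasing. Also, $\Psi_D$ increases with $D$.

**Step 1.** Fix $0\le a<b<c\le T$. Apply Theorem 4.1(a) with
$$Z=z_{b+1:c},\qquad Y=y_{b+1:c},\qquad U=(s_b,y_{c+1:T}),\qquad W=(s_a,y_{a+1:b}).$$
The noise $v_{b+1:c}$ is independent of $(Z,U,W)$. Moreover, $\sigma(Y,U,W)=\mathcal G_a$ and $\sigma(Y,U)=\mathcal G_b$. By the chain rule, $I(W;Y\mid U)$ is at most the left side of (4). Orthogonality of the martingale increments gives
$$\sum_{a<j\le b}\ \sum_{b<t\le c}e_{j,t}\lesssim\Psi_{m(c-b)}\Big(\sum_{a<j\le b}\iota_j\Big). \tag{A.6}$$

**Step 2.** For $t>L+1$, we have $\sigma(y_{t-L:T})\subset\mathcal G_{t-L-1}$. Therefore
$$\sum_{j<t-L}e_{j,t}=\mathbb E\big|\hat z_t-\mathbb E[z_t\mid\mathcal G_{t-L-1}]\big|^2\le\mathbb E\big|\hat z_t-\mathbb E[z_t\mid y_{t-L:T}]\big|^2 .$$
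So the pairs with $t-j>L$ contribute at most $\rho_L$ to $\mathcal E$.

**Step 3.** We cover the remaining pairs dyadically, as in the Rademacher–Menshov argument. Let $L^*$ be the power of two in $[L,2L)$. For each $\ell=1,2,4,\dots,L^*$, divide $\{1,\dots,T\}$ into consecutive blocks of length $\ell$, the last possibly shorter.

Every pair with $0<t-j\le L$ lies in adjacent blocks at one of these scales. Indeed, at scale $L^*$ its blocks are equal or adjacent. If they are equal, take the largest scale that separates the pair.

At scale $\ell$ there are at most $T/\ell$ adjacent pairs of blocks, and their left blocks are disjoint. By (A.6), Lemma 4.1 and concavity, their total contribution to $T\mathcal E$ is $O((T/\ell)\Psi_{m\ell}(\ell\kappa))$. Hence
$$\mathcal E\le\rho_L+C\sum_\ell\ell^{-1}\Psi_{m\ell}(\ell\kappa).$$
We may assume $\kappa>0$. For $\ell=2^{-i}L^*$,
$$\Lambda\big(\tfrac1{\ell\kappa}\big)\le\Lambda\big(\tfrac1{L\kappa}\big)+i,\qquad\Lambda\big(\tfrac{\sqrt m}{\sqrt\ell\,\kappa}\big)\le\Lambda\big(\tfrac1{\sqrt L\,\kappa}\big)+i+\log m .$$
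The terms containing $\sqrt{m\ell}$ have geometric weights $2^{-i/2}$, so they sum to at most $C(m)\Omega_L(\kappa)$. The other terms sum to a constant times at most
$$\kappa\,\Lambda\big(\tfrac1{L\kappa}\big)^2\log(2L)+\kappa\log^3(2L).$$
Since $\log^3(2L)\lesssim\sqrt L$, the first bound follows.

**Step 4.** Suppose that $|h|\le B$. Since $\mathbf{FD}(s_t)$ is a function of $(s_{t-1},y_t)$, formula (2) and (F1) give
$$\mathbb E|\hat z_{t|t}-\mathbf{FD}(s_t)|^2\ge\mathbb E\Big|\nabla_{y_t}\log\frac{p(y_t\mid y_{1:t-1})}{p(y_t\mid s_{t-1})}\Big|^2\ge\frac{I(y_{1:t-1};y_t\mid s_{t-1})}{C_B}.$$
Thus $\kappa\le C_B\delta$. Concavity gives $\Omega_L(\kappa)\le C_B\Omega_L(\delta)$, which proves the second bound.

For Corollary 4.1(a), take $L=T$ and use $\Lambda(1/(T\delta))\le\Lambda(1)$ and $\mathcal E\le B^2$. For (b), take $L=\lceil\tau\Lambda(1/\delta)\rceil$, so that $\rho_L\le A\delta$. ∎

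### A.5. Proof of Theorem 5.1

**Step 1.** We first reduce to signals drawn from a finite list. Let $c_1,\dots,c_M\in[-1,1]^T$, and let $J$ be uniform on $\{1,\dots,M\}$. Take $f(x)=x+1$ and $x_0=(J-1)T+w_0$, with an independent $w_0\sim\mathcal N(0,Q)$. Choose a smooth $|h|\le1$ that equals $c_{j,t}$ within distance $1/4$ of the integer $(j-1)T+t$.

For any $\eta>0$ and small enough $Q>0$, we have $z_{1:T}=c_J$ with probability at least $1-\eta$. Replacing $z_{1:T}$ by $c_J$ changes the mean-square error of any $[-1,1]$-valued estimator by at most $4\eta$. It therefore changes each regret considered here by at most $8\eta$.

So it suffices to treat $y=c_J+v$, with filtering regret at most $\delta/2$. From now on $T$ is large.

**Step 2.** Draw the words $c_j$ independently and uniformly from $\{-1,1\}^T$. Put
$$\gamma(y)=\tfrac12\big(g_1(y-1)+g_1(y+1)\big),\qquad i(c,y)=\sum_{t=1}^T\log(1+c_t\tanh y_t).$$
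For a fixed code, the density of $y$ relative to $\gamma^{\otimes T}$ is $M^{-1}\sum_je^{i(c_j,y)}$.

For every code, the variables $z_ty_t$ are i.i.d. $\mathcal N(1,1)$. Hence $\Xi=i(c_J,y)$ is an i.i.d. sum whose terms have mean $\mu>0$ and variance $\nu^2>0$. Each term is a $2$-Lipschitz function of a Gaussian variable. So (F4) applies, and Gaussian concentration gives
$$\mathbb P(\Xi>T\mu+x\sqrt T)\le e^{-x^2/8},\qquad x\ge0. \tag{A.7}$$

For $1\le u\le2T^{1/8}$, set
$$M=\lceil\exp(T\mu+u\nu\sqrt T)\rceil,\qquad\pi=\bar\Phi(u)\ge\exp(-3T^{1/4}).$$
Let $S=\{t:T/2<t\le T\}$. For a fixed code, let $K$ and $K'$ be the relative entropies of $y_{1:T}$ and $y_S$ with respect to the corresponding products of $\gamma$.

Given $(J,c_J,y)$, each $e^{i(c_j,y)}$ with $j\ne J$ has mean one over the code. Also,
$$\log(1+e^x)\le e^{-a}+(x+a)_+ .$$
With $a=T^{1/3}$ and $u'=u-a/(\nu\sqrt T)$, Jensen's inequality gives
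$$\mathbb EK\le\mathbb E\log(1+e^\Xi/M)\le e^{-a}+\nu\sqrt T\int_{u'}^\infty\mathbb P(\Xi>T\mu+x\nu\sqrt T)\,dx .$$
Use (F4) up to $T^{1/7}$ and (A.7) beyond that point. We have $\int_{u'}^\infty\bar\Phi\le\bar\Phi(u')/u'$, and $\bar\Phi(u')\asymp\pi$ because $u(u-u')\to0$. Hence
$$\mathbb EK\lesssim\sqrt T\,\pi/u .$$

The sum over $S$ has mean at most $(T+1)\mu/2$, which lies below $\log M-a$ by at least $T\mu/3$. The same argument, with Gaussian concentration alone, gives
$$\mathbb EK'\le2\exp(-T^{1/3}).$$

**Step 3.** Define the events
$$E_1=\{\Xi>\log M+4\},\qquad E_2=\Big\{\sum_{j\ne J}e^{i(c_j,y)}\le10M\Big\}.$$
The probability $\pi_1$ of $E_1$ is the same for all codes, and $\pi_1\asymp\pi$ by (F4). Averaged over codes, $E_1\setminus E_2$ has probability at most $\pi_1/10$, by Markov's inequality conditional on $(J,c_J,y)$.

By Markov's inequality over codes, the conditions
$$K\le4\,\mathbb EK,\qquad K'\le4\,\mathbb EK',\qquad\mathbb P(E_1\cap E_2\mid\text{code})\ge\pi_1/2$$
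fail with probabilities at most $1/4$, $1/4$ and $1/5$. Fix a code that satisfies all three.

**Step 4.** Let $A$ be a set of times not containing $t$, and put $\theta=\mathbb E[z_t\mid y_A]$. Given $y_A$, the density of $y_t$ is $\gamma(y)(1+\theta\tanh y)$. Thus
$$\big|\mathbb E[z_t\mid y_A,y_t]-\tanh y_t\big|=\frac{|\theta|(1-\tanh^2y_t)}{1+\theta\tanh y_t}\le2|\theta| .$$
By Pinsker's inequality, the relative entropy of this density with respect to $\gamma$ is at least a constant times $\theta^2$. The chain rule now gives
$$\sum_{t=1}^T\mathbb E(\hat z_{t|t}-\tanh y_t)^2\lesssim K,\qquad\mathbb E\big(\mathbb E[z_t\mid y_S]-\tanh y_t\big)^2\lesssim K'\quad(t\in S). \tag{A.8}$$
In particular, the filter $\tanh y_t$ has regret at most $C_1\pi/(u\sqrt T)$ for an absolute constant $C_1$.

**Step 5.** On $E_1\cap E_2$, the wrong indices have total posterior probability at most $10e^{-4}$. Hence $|\hat z_t-z_t|\le20e^{-4}<1/2$ for all $t$.

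Since $\bar\Phi(1)>0.15$, Hoeffding's inequality shows that at least $T/40$ times $t>3T/4$ satisfy $z_ty_t\le0$, except with probability exponentially small in $T$. At these times $|z_t-\tanh y_t|\ge1$. Therefore
$$\sum_{t>3T/4}\mathbb E(\hat z_t-\tanh y_t)^2\ge\frac T{160}\cdot\frac{\pi_1}3 . \tag{A.9}$$

For a window of length $d\le T/4$ and $t>3T/4$, the pair $(s_{t-1},y_{t:T})$ is a function of $y_S$. Combining (A.8), (A.9) and $(x-x')^2\ge x^2/2-x'^2$, we obtain
$$T\mathcal E\ge\sum_{t>3T/4}\mathbb E\big(\hat z_t-\mathbb E[z_t\mid y_S]\big)^2\ge\frac{T\pi_1}{960}-O(TK')\gtrsim T\pi .$$

**Step 6.** If $\delta\sqrt T\ge2C_1\bar\Phi(1)$, take $u=1$, which gives $\mathcal E\gtrsim1$. Otherwise choose $u>1$ such that
$$2C_1\bar\Phi(u)/u=\delta\sqrt T.$$
The Gaussian tail bounds give $u^2\asymp\Lambda(1/(\delta\sqrt T))$. They also give $u\le2T^{1/8}$, because $\delta\ge\exp(-T^{1/4})$. Then $\mathcal E\gtrsim\pi\asymp u\delta\sqrt T$. In both cases the filtering regret is at most $\delta/2$. ∎

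### A.6. Proof of Proposition 5.1

By Step 1 of Appendix A.5, it suffices to give finite lists of signals with zero filtering regret and positive smoothing regret. The function $\varphi$ can be prescribed in the same way as $h$. Both encoders below include a clock. Write $\tau_t=\tanh y_t$.

(a) Let $z_1,z_2,z_3$ be independent uniform signs. Let $z_4$ equal $z_1$ or $z_2z_3$, according to an independent fair coin. Then
$$\theta:=\mathbb E[z_4\mid y_{1:3}]=(\tau_1+\tau_2\tau_3)/2.$$
The successive states $y_1$, $(y_1,y_2)$, $(\theta,y_3)$ and $(\theta,y_4)$ are recursive and determine the exact filter. However,
$$\hat z_3=\frac{\tau_3+\tau_4\big(\theta\tau_3+\tau_2(1-\tau_3^2)/2\big)}{1+\theta\tau_4},$$
and $\tau_2$ has a conditional density given $(\theta,y_3,y_4)$. So $\hat z_3$ is not a function of $(s_3,y_{3:4})$.

(b) Let $\epsilon_1,\epsilon_2$ be independent uniform signs. Let $z=(\epsilon_1,0,0,\epsilon_1\epsilon_2)$, and let the values of $\varphi(x_t)$ be $(0,0,\epsilon_2,0)$. The state $s_t=(t,y_t)$ determines both exact filters. But $\mathbb E[\epsilon_2\mid y_{1:4}]=\tau_1\tau_4$, whereas $\mathbb E[\epsilon_2\mid s_2,y_{3:4}]=0$. ∎
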